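# Gaussian Graphical Models under Unknown Noise: Efficient without Triangles, NP-Hard with Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Gaussian graphical model is observed through independent noise of known variance, one can subtract the noise from the covariance matrix and learn the graph as usual. When the variances are unknown and unequal, published algorithms recover trees, locally tree-like graphs, or only the block structure of a general graph. We settle the worst-case complexity of recovering all the edges. For general graphs the problem is NP-hard under randomized reductions. This holds even if the model is diagonally dominant, has bounded degree, contains no $K_4$, and is determined by $O(\log p)$ samples, where $p$ is the number of variables. Under the randomized exponential time hypothesis, the exponential time of exhaustive search is necessary. In contrast, every triangle-free graph, of any degree, can be recovered by linear programming from $O(\log p)$ samples. This requires either diagonal dominance by a constant factor or a rough knowledge of the noise, and neither requirement depends on the weakest edge.

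## 1 Introduction

Measurements of a network are rarely clean. Sensors have errors of their own, and data holders add noise on purpose before publication. An analyst who wants the conditional independence graph must therefore work with a perturbed covariance matrix, whose inverse is usually dense.

Guo et al. [1] study this situation for private data release, and our work starts from two of their observations. The first is that noise of a known level can be removed before estimation, by subtracting $\sigma^2I$ from the empirical covariance. The second is that uncorrected noise enters the precision matrix through a Neumann series, which creates spurious edges along paths of the graph. In their setting the publisher discloses $\sigma$.

We consider the problem in which each variable has its own undisclosed noise variance. Katiyar, Hoffmann and Caramanis [2] asked whether the graph can then be recovered, and answered the question for trees. Zahin et al. [3] treat general graphs. Their algorithm finds the biconnected blocks and the way they are joined, but not the edges inside a block. The open question is whether those edges can be learned efficiently when the data determine them.

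The two observations of [1] lead to an answer.

1. **Triangle-free graphs are easy (Theorem 2).** The leading spurious edges join two neighbors of a vertex. In a triangle-free graph such pairs are known non-edges, so they serve to calibrate the correction. Working from the strongest edges to the weakest recovers the whole graph.
2. **Graphs with triangles are hard (Theorem 3).** Each guess of the noise yields a corrected precision matrix. We arrange its entries so that they evaluate the constraints of a formula. The sparsest correction then encodes a satisfying assignment.
3. **The obstacle is computational (Theorem 4).** Trying every correction recovers these same graphs from $O(\log p)$ samples in time $2^{O(p)}$.

**Table 1.** Structure recovery from noisy samples.

| Work | Noise variances | Graphs | Outcome |
|---|---|---|---|
| [1, 6] | known | general | reduces to the noiseless estimator |
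| [2, 4, 5] | unknown | trees | graph up to leaf exchanges |
| [3] | unknown | general | block structure |
| Theorem 2 | unknown, under (A) or (B) of Section 4.2 | all triangle-free | exact graph in polynomial time |
| Theorems 3 and 4 | unknown | bounded degree, identifiable | $O(\log p)$ samples, but NP-hard |

## 2 Related Work

**Known noise.** Corrected covariance matrices are classical in errors-in-variables models. Loh and Wainwright [6] analyze them in high dimension, and Guo et al. [1] apply them to private release. Goel, Kane and Klivans [7] use an unbiased correction for Ising models with known flip rates.

**Unknown noise.** For trees, the graph is determined up to exchanging leaves with their neighbors, and side conditions restore uniqueness [2]. Extensions and sample bounds appear in [4, 5]. The result of [3] does not restrict the size of the noise or of the couplings, but it says nothing about the edges of a biconnected graph.

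Anandkumar and Valluvan [8] learn latent models under correlation decay when the girth is large relative to the edge parameters. Bresler, Mossel and Sly [9] tolerate noise that is small compared with the weakest interaction. They also note that a noisy path can imitate a triangle, and they use triangle-freeness to locate well-separated hidden vertices. Theorem 2 allows noise at every vertex, any number of 4-cycles, and edges far weaker than the spurious ones.

Our algorithm fits a regression using distant variables as instruments, a classical remedy for measurement error. It inverts a sum over walks, as network deconvolution does [10], but here every vertex carries an unknown weight.

**Hardness.** Bogdanov, Mossel and Vadhan [11] prove hardness for Markov random fields with hidden nodes. Tunçel, Vavasis and Zhou [12] prove it for splitting a matrix into low-rank and diagonal parts. Our reduction embeds the problem of minimizing the number of unsatisfied linear equations [13]. We know of no earlier hardness result for Gaussian structure learning under unknown noise.

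## 3 Preliminaries

### 3.1 Sparse Graph Estimation

For a matrix $M$, let $\|M\|_{\max}$ be its largest absolute entry and $\|M\|_1$ its largest absolute column sum. The *graph* of a symmetric matrix is its off-diagonal support. We write $e(G)$ for the number of edges of $G$, and $D_k$ for the entries of a diagonal matrix $D$.

We use the following form of the CLIME estimator of Cai, Liu and Luo [14].

**Lemma 1.** *Let $K$ be symmetric and invertible, with $\|K\|_1\le L$ and $\|S-K^{-1}\|_{\max}\le\tau$. For each $j$, the linear constraints $\|a\|_1\le L$ and $\|Sa-e_j\|_\infty\le L\tau$ are feasible, and every solution satisfies $\|a-Ke_j\|_\infty\le 2L^2\tau$.*

Indeed, $Ke_j$ is feasible. For any solution, $a-Ke_j=K(K^{-1}a-e_j)$ and $\|K^{-1}a-e_j\|_\infty\le2L\tau$.

### 3.2 Complexity Facts

The *size* of a 3-CNF formula is its number of variables plus clauses. We use three published results.

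- **(F1)** If a randomized polynomial-time algorithm solves every uniquely satisfiable 3-CNF formula, then NP = RP [15].
- **(F2)** If a randomized algorithm does so in time $2^{o(\mathrm{size})}$, then the randomized exponential time hypothesis (ETH) fails. This combines sparsification [16] with the isolation lemma of [17].
- **(F3)** For some constant $c>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies a $c$ fraction of the clauses, even when each variable occurs five times [18].

## 4 Noise Model and Assumptions

### 4.1 Observations

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and let $G$ be the graph of $\Theta=\Sigma^{-1}$. The learner receives $n$ independent copies of $X+\xi$. The noise $\xi\sim\mathcal N(0,D)$ is independent of $X$, and $D$ is diagonal. The observed covariance is
$$C=\Theta^{-1}+D .$$

Let $\widehat C$ be the empirical covariance, and let $v\ge\max_kC_{kk}$ be known. Bernstein's inequality and a union bound give an absolute constant $c_0$ with the following property. For $p\ge2$, $\delta\le1/2$ and $n\ge\log(p/\delta)$, with probability at least $1-\delta$,
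$$\|\widehat C-C\|_{\max}\le\tau_n:=c_0v\sqrt{\log(p/\delta)/n}.\tag{1}$$

### 4.2 Knowledge of the Learner

Our algorithm works under either of two conditions.

- **(A) Rough calibration.** The learner knows $L\ge\|\Theta\|_1$ and a diagonal $D^0\preceq D$. The residual $E=D-D^0$ satisfies $\sum_{k\ne j}E_k|\Theta_{kj}|\le 1/25$ for all $j$. The couplings may be strong.
- **(B) Diagonal dominance.** For all $j$, $\sum_{k\ne j}|\Theta_{kj}|\le\Theta_{jj}/25$. The noise may be arbitrary.

Section 6.1 shows that a condition of this kind is necessary.

To compare the algorithm with the lower bound, we use one class of models. Let $\mathcal M_\kappa$ consist of the pairs $(\Theta,D)$ such that, for all $j$,
$$1\le\Theta_{jj}\le2,\qquad \sum_{k\neq j}|\Theta_{kj}|\le\tfrac1{25},\qquad 0\le D_j\le1,$$
and every nonzero entry of $\Theta$ has absolute value at least $\kappa$. These models satisfy (B), and also (A) with $D^0=0$.

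### 4.3 Recovery Objective

The goal is to output $G$. Once triangles are allowed, different graphs can produce the same $C$. A meaningful lower bound must therefore concern instances on which the data single out the graph. We require this under both usual measures of sparsity.

**Definition 1.** A model in $\mathcal M_\kappa$ with graph $G$ and observed covariance $C$ is *$\tau$-identifiable* if the following holds. Every model in $\mathcal M_\kappa$ with graph $G'\neq G$ and observed covariance $C'$ satisfying $\|C'-C\|_{\max}\le\tau$ has both more edges and a larger maximum degree than $G$.

## 5 Methodology

We first describe the effect of uncorrected noise. We then remove that effect for triangle-free graphs, and show that removing it is intractable in general.

### 5.1 The Effect of Residual Noise

Write $\Theta=\Lambda+A$, where $\Lambda$ is the diagonal part.

**Theorem 1 (Sum over walks).** *Under (A), put $P=(I+E\Lambda)^{-1}$ and*
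$$K=(C-D^0)^{-1},\qquad B=PAP,\qquad Q=-EP^{-1}.$$
*Under (B), put*
$$K=C,\qquad B=-\Lambda^{-1}A\Lambda^{-1},\qquad Q=\Lambda .$$
*In both cases $B$ is symmetric with zero diagonal and graph $G$, and $\|QB\|_1\le1/25$. Off the diagonal, $K$ equals*
$$M:=B(I-QB)^{-1}=B+BQB+BQBQB+\cdots.\tag{2}$$
*Under (A), we also have $\|K\|_1\le2L$.*

See Appendix A.1.

On the event (1) we can therefore compute a symmetric $\widehat M$ with $|\widehat M_{ij}-M_{ij}|\le\varepsilon$ for all $i\ne j$.

- Under (A), apply Lemma 1 to the corrected covariance $\widehat C-D^0$ and average the result with its transpose. This gives $\varepsilon=8L^2\tau_n$.
- Under (B), take $\widehat M=\widehat C$ and $\varepsilon=\tau_n$.

It remains to find the support of $B$ without knowing $Q$.

### 5.2 Recovery of Triangle-Free Graphs

The matrix $Q$ need not be identifiable, so the algorithm does not estimate it. For each column it subtracts a combination of the columns of known neighbors. The analysis shows that any combination that fits well is accurate on the pairs still undecided.

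> **Algorithm 1: Removing spurious edges scale by scale**
>
> **Input:** $\widehat M$ and $\varepsilon$.
>
> **Initialization:** $H$ is the empty graph, and $\lambda=2(\max_{i\ne j}|\widehat M_{ij}|+\varepsilon)$.
>
> While $\lambda\ge48\varepsilon$:
>
> 1. For each $j$, let $\Gamma$ be its set of neighbors in $H$. Solve the linear program
> $$\min_{c\in\mathbb R^\Gamma,\ \|c\|_1\le1/25}\ \ \max_{i\notin\Gamma\cup\{j\}}\Big|\widehat M_{ij}-\sum_{k\in\Gamma}\widehat M_{ik}c_k\Big|.$$
> For a minimizer $\hat c$, set $r_{ij}=\widehat M_{ij}-\sum_{k\in\Gamma}\widehat M_{ik}\hat c_k$.
> 2. Add to $H$, simultaneously, all pairs $\{i,j\}$ with $\operatorname{dist}_H(i,j)\ge3$ and $|r_{ij}|>\lambda/4$.
> 3. Halve $\lambda$.
>
> **Output:** $H$.

Vertices in different components are at infinite distance.

**Theorem 2 (Triangle-free graphs).** *Let $G$ be triangle-free, and assume (A) or (B). With probability at least $1-\delta$, Algorithm 1 outputs a subgraph of $G$ that contains every edge with $|B_{ij}|\ge48\varepsilon$. In particular, for every triangle-free model in $\mathcal M_\kappa$, it outputs $G$ from*
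$$n=O\big(\kappa^{-2}\log(p/\delta)\big)$$
*samples. The implied constant is absolute.*

See Appendix A.2.

Under (A), suppose that $E\preceq\eta I$ and that all edges have $|\Theta_{ij}|\ge\kappa$. Then $|B_{ij}|\ge\kappa/(1+\eta L)^2$ on edges, so $O\big(v^2L^4(1+\eta L)^4\kappa^{-2}\log(p/\delta)\big)$ samples give exact recovery. Neither bound involves the degree.

### 5.3 Hardness for Graphs with Triangles

**Theorem 3 (General graphs).** *Let $\kappa=10^{-8}$. There is an absolute constant $\tau_0>0$ for which the following holds. Consider the $\tau_0$-identifiable models in $\mathcal M_\kappa$ whose graph has maximum degree $75$ and no $K_4$, and whose noise variances lie in $\{0,1/6\}$.*

*Unless NP = RP, no randomized polynomial-time algorithm outputs the graph of every such model with probability $2/3$, even when it is given $C$ exactly. Under randomized ETH, no algorithm does so in time $2^{o(p)}$.*

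See Appendix A.3. Samples can be simulated from $C$ to any polynomial number of bits, so the theorem also applies to learners that receive samples.

Each hard graph is a known bipartite graph plus an unknown matching. Every matching edge is one of two known candidates. Approximate versions of the problem are hard as well.

**Corollary 1.** *(a) Fix $\zeta>0$. Unless NP = RP, no randomized polynomial-time algorithm picks the right candidate for a $1/2+\zeta$ fraction of the matching edges with probability $2/3$.*

*(b) For some $c>0$, it is NP-hard, given $C$ and $s$, to distinguish the following two cases, where $\kappa=10^{-8}$:*

- *some model in $\mathcal M_\kappa$ with $s$ edges has observed covariance $C$;*
- *no model in $\mathcal M_\kappa$ with at most $(1+c)s$ edges has observed covariance within $\tau_0$ of $C$ entrywise.*

See Appendix A.4.

### 5.4 Exhaustive Correction

**Theorem 4.** *Fix positive rationals $\kappa,\tau$ and an integer $\Delta$. The graph of every $\tau$-identifiable model in $\mathcal M_\kappa$ with maximum degree at most $\Delta$ can be recovered with probability $1-1/p$ from $O(\log p)$ samples in time $2^{O(p)}$.*

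See Appendix A.5. The instances of Theorem 3 thus need few samples, and under randomized ETH the exponent $O(p)$ cannot be replaced by $o(p)$.

## 6 Examples and Complexity Analysis

We report no experiments. The following exact examples show the role of each hypothesis.

### 6.1 Small Examples

**The constant $1/25$ cannot be raised to $1$.** Let $p=3$ and $C=I+\mathbf 1\mathbf 1^\top$. Taking $D=e_1e_1^\top$ gives
$$\Theta=\begin{pmatrix}3&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix},$$
a path centered at vertex 1. By symmetry, paths centered at 2 and at 3 give the same $C$. This is the leaf exchange of [2]. All three models satisfy (A), with $D^0=0$, and (B), once $1/25$ is replaced by $1$.

**Triangles require an identifiability promise.** Let $\Theta_{kk}=3/2$, $\Theta_{12}=\Theta_{23}=10^{-2}$ and $\Theta_{13}=0$, and let $D=\frac16e_2e_2^\top$. Then
$$C^{-1}=\Theta-\tfrac2{15}(\Theta e_2)(\Theta e_2)^\top .$$
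The noisy path equals a noiseless triangle, and both models lie in $\mathcal M_{10^{-5}}$.

**Thresholding is not enough.** Add to the previous example a disjoint edge of weight $10^{-6}$, again with diagonal entries $3/2$. In both $C$ and $C^{-1}$, the non-edge $\{1,3\}$ has a larger entry than this true edge. Theorem 2 still applies.

**Spurious edges can cancel.** Let $\Theta=I+A$, where $A$ is a 4-cycle with weights $a,a,a,-a$ for a small $a$. Then $A^2=2a^2I$, so $(\Sigma+\sigma^2I)^{-1}$ is a linear combination of $I$ and $A$. Noise therefore does not always fill in every zero. Theorem 2 of [1] needs a non-cancellation hypothesis, and we do not rely on it. Our reduction exploits such cancellations.

### 6.2 Complexity Analysis

On the event (1), Algorithm 1 starts with $\lambda/\varepsilon=O(\sqrt n)$. Under (A) this uses $Lv\ge\Theta_{kk}\Sigma_{kk}\ge1$. It therefore solves $O(p\log n)$ linear programs, each with $O(p)$ variables and constraints. The running time is polynomial, with an exponent independent of the degree.

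## 7 Trade-off between Noise and Sample Size

Assume (B) with $1\le\Theta_{jj}\le2$ and edges of size at least $\kappa\le1/25$, and allow observed variances up to $v\ge2$. Theorem 2 uses $O(v^2\kappa^{-2}\log p)$ samples.

This order is optimal. For each pair $\{i,j\}$, take $\Theta=I+\kappa(e_ie_j^\top+e_je_i^\top)$ and choose $D$ so that every observed variance equals $v$. The Kullback–Leibler divergence from this model to $\mathcal N(0,vI)$ is
$$-\tfrac12\log\Big(1-\frac{\kappa^2}{(1-\kappa^2)^2v^2}\Big)=O(\kappa^2/v^2).$$
Fano's inequality over the $\binom p2$ pairs gives $n=\Omega(v^2\kappa^{-2}\log p)$ for large $p$.

## 8 Conclusion

Within one class of well-conditioned Gaussian models, the difficulty of learning under unknown noise changes when triangles are admitted. Triangle-free graphs are recovered in polynomial time with the optimal order of samples. For $K_4$-free graphs of bounded degree, recovery is NP-hard under randomized reductions even when logarithmically many samples determine the answer.

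The lower bound is a worst-case statement. It uses tuned weights, and we have not optimized its constants. We leave open the best constant in (A) and (B), the complexity of identifiable triangle-free models that satisfy neither condition, and the complexity for generic weights.

## Appendix A: Proofs

Throughout, $\rho=1/25$ and $\rho'=\rho/(1-\rho)=1/24$, so that $\rho(1+\rho')=\rho'$.

### A.1 Proof of Theorem 1

In both cases $B$ is, up to sign, a rescaling of $A$ by a positive diagonal matrix on each side. It is therefore symmetric, with zero diagonal and graph $G$.

Assume (A). Then $QB=-EAP$ and $0<P_j\le1$, so $\|QB\|_1\le\rho$. Since $I+E\Theta=(I+EAP)P^{-1}$,
$$K=(\Sigma+E)^{-1}=\Theta(I+E\Theta)^{-1}=\Theta P(I-QB)^{-1}.$$
This gives $\|K\|_1\le L/(1-\rho)\le2L$. Moreover,
$$P\Lambda(I-QB)+B=P\Lambda+P(\Lambda E+I)AP=\Theta P .$$
Hence $K=P\Lambda+M$, and $P\Lambda$ is diagonal.

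Assume (B). Then $QB=-A\Lambda^{-1}$, so $\|QB\|_1\le\rho$ and $\Sigma=\Lambda^{-1}(I-QB)^{-1}$. Since $\Lambda^{-1}(I-QB)+B=\Lambda^{-1}$, we get $\Sigma=\Lambda^{-1}+M$. Finally, $C$ and $\Sigma$ agree off the diagonal. ∎

We record two consequences of (B) for later use:
$$1\le\Sigma_{jj}\Theta_{jj}\le\tfrac{25}{24},\qquad \|\Sigma\|_1\le\tfrac{25}{24}\max_j\Theta_{jj}^{-1}.\tag{3}$$
The upper bounds follow from $\Lambda\Sigma=(I-QB)^{-1}$. The lower bound holds for every positive definite matrix.

### A.2 Proof of Theorem 2

Work on the event (1). By (2), $M$ is symmetric and
$$M=B+MQB=B+BQM,\qquad\|QM\|_1\le\rho'.$$
By transposition, the absolute row sums of $BQ$ and $MQ$ are at most $\rho$ and $\rho'$, respectively.

**Lemma 2.** *Suppose that $|B_{ik}|\le\lambda$ for all pairs $\{i,k\}$ outside $H$. If $\operatorname{dist}_H(i,j)\ge3$, then*
$$|r_{ij}-B_{ij}|\le5\rho'\lambda+2\varepsilon .$$

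*Proof.* Fix $j$, let $\Gamma$ be its neighborhood in $H$, and let $O$ be the complement of $\Gamma\cup\{j\}$. For $c$ supported on $\Gamma$ with $\|c\|_1\le\rho$, put $g(c)=M(e_j-c)$.

For $k\in O$, the coordinate $g_k(c)$ involves only off-diagonal entries of $M$. Replacing $M$ by $\widehat M$ changes it by at most $\varepsilon':=(1+\rho)\varepsilon$.

*A good feasible point.* Let $c^*$ be the restriction of $QBe_j$ to $\Gamma$. Then $\|c^*\|_1\le\rho$. Let $b$ be $Be_j$ with its coordinates in $\Gamma$ set to zero, so that $\|b\|_\infty\le\lambda$. From $M=B+MQB$ we get $g(c^*)=Be_j+MQb$. Hence, for all $k$,
$$|g_k(c^*)-B_{kj}|\le\rho'\lambda.\tag{4}$$
In particular $|g_k(c^*)|\le(1+\rho')\lambda$ on $O$. By optimality of $\hat c$, we have $|g_k(\hat c)|\le(1+\rho')\lambda+2\varepsilon'$ on $O$.

*Comparing the two points.* Put $d=\hat c-c^*$ and $x=Md=g(c^*)-g(\hat c)$. Then
$$\|d\|_1\le2\rho,\qquad\|Qx\|_1\le2\rho\rho',\qquad\max_{k\in O}|x_k|\le2(1+\rho')\lambda+2\varepsilon'.$$
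The identity $M=B+BQM$ gives $x=Bd+BQx$.

If $\operatorname{dist}_H(i,j)\ge3$, then $i\in O$ and $i$ has no $H$-neighbor in $\Gamma\cup\{j\}$. So $|B_{ik}|\le\lambda$ for every $k$ in that set. Splitting the sum over $k$ between $\Gamma\cup\{j\}$ and $O$ yields
$$|x_i|\le\lambda\|d\|_1+\lambda\|Qx\|_1+\rho\max_{k\in O}|x_k|\le4\rho'\lambda+2\rho\varepsilon'.$$
Combining this with (4) and $|r_{ij}-g_i(\hat c)|\le\varepsilon'$, we obtain
$$|r_{ij}-B_{ij}|\le5\rho'\lambda+(1+2\rho)\varepsilon'\le5\rho'\lambda+2\varepsilon.\qquad∎$$

We now show that the algorithm maintains the following invariant: $H\subseteq G$, and $|B_{ij}|\le\lambda$ for every pair outside $H$.

Since $B=M-MQB$ has zero diagonal,
$$\|B\|_{\max}\le\max_{i\ne j}|M_{ij}|+\rho'\|B\|_{\max}.$$
So the invariant holds initially.

During an iteration $\lambda\ge48\varepsilon$, and the error in Lemma 2 is at most $5\lambda/24+\lambda/24=\lambda/4$. Consider a pair outside $H$.

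- If the pair is added, then $|r_{ij}|>\lambda/4$, so $B_{ij}\ne0$.
- If it is at distance at least three and is not added, then $|B_{ij}|\le\lambda/2$.
- If it is at distance two, then $B_{ij}=0$, because $H\subseteq G$ and $G$ is triangle-free.

The invariant therefore holds with $\lambda/2$. At termination $\lambda<48\varepsilon$, which proves the first claim.

For a model in $\mathcal M_\kappa$, use (B). We may take $v=3$ by (3), and every edge has $|B_{ij}|\ge\kappa/4$. It suffices that $\tau_n\le\kappa/192$. ∎

### A.3 Proof of Theorem 3

We turn a formula into a linear system, and then turn the system into a covariance matrix.

**Lemma 3.** *From a 3-CNF formula one can construct, in polynomial time, a system of equations*
$$\sum_{u\in q}z_u=r_q,\qquad r_q\in\{1,2\},$$
*in $N=O(\mathrm{size})$ unknowns. Each equation $q$ contains at most six unknowns, and each unknown lies in two or three equations. The solutions in $\{0,1\}^N$ correspond bijectively to the satisfying assignments.*

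*Proof.* Give each clause $\ell_1\vee\ell_2\vee\ell_3$ two new bits $s,s'$, and impose
$$(1-\ell_1)+(1-\ell_2)+(1-\ell_3)+s+s'+s'=2 .$$
This has exactly one solution $(s,s')$ if the clause is true, and none otherwise.

For every original or new bit, create an even cycle of at least four unknowns, and require consecutive unknowns to sum to 1. The unknowns on the cycle alternate between the bit and its complement. Make the cycles long enough that every term of every clause equation is represented by a different unknown. ∎

**The vertices.** Fix pairwise orthogonal vectors $h_1,\dots,h_5\in\{\pm1\}^8$, for example five rows of a Hadamard matrix. Create:

- for each unknown $u$, a *cluster* $W_u$ of 8 vertices and a *triple* $\{o_u,a_u,b_u\}$;
- for each equation $q$, a *group* of 24 vertices.

Let $T$ be the set of all vertices in triples and groups.

**The matrix $\Theta^0$.** Put $\gamma=10^{-4}$ and $\omega=16\gamma^2/9$. All diagonal entries of $\Theta^0$ equal $3/2$. To *attach* a vertex $i$ to $W_u$ by $h\in\mathbb R^8$ means to set $\Theta^0_{iw}=\Theta^0_{wi}=\gamma h(w)$ for $w\in W_u$.

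1. Attach $a_u$, $b_u$ and $o_u$ to $W_u$ by $h_1$, $h_2$ and $h_1+h_2$, respectively.
2. Assign distinct vectors among $h_3,h_4,h_5$ to the equations containing $u$. Attach every vertex in the group of such an equation to $W_u$ by the assigned vector.
3. Give each vertex of $T$ private leaves, joined with weight $\gamma$, until every group vertex has degree 75 and every triple vertex has degree 74.

Let $G_0$ be the graph built so far, and let $J$ be the set of cluster vertices and leaves. Then $G_0$ is bipartite with parts $J$ and $T$. Every cluster vertex has degree between $2\cdot24+2=50$ and $3\cdot24+3=75$. Every vertex of $T$ has a neighbor in a cluster and at least $75-48=27$ leaves.

4. Set $\Theta^0_{o_ub_u}=-\omega$. For distinct $i,j$ in the group of $q$, set $\Theta^0_{ij}=-\omega r_q$.

The matrix is symmetric, and all its other entries are zero. Its off-diagonal column sums are at most $150\gamma+46\omega<1/50$, so it is positive definite. The reduction outputs
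$$C=(\Theta^0)^{-1}.$$
This rational matrix has dimension $p=O(N)$ and is computable in polynomial time.

**Correcting the noise on $J$.** Let $E_J$ be a diagonal matrix supported on $J$, with entries $E_w<2/3$. Let $\theta_w$ be column $w$ of $\Theta^0$, and put
$$\alpha_w=1-\tfrac32E_w,\qquad t_w=E_w/\alpha_w .$$
The block of $\Theta^0$ on $J$ is $\frac32I$, so direct multiplication shows that
$$\Psi:=(C-E_J)^{-1}=\Theta^0+\sum_{w\in J}t_w\theta_w\theta_w^\top.\tag{5}$$
In particular, column $w\in J$ of $\Psi$ is $\theta_w/\alpha_w$.

Define
$$z_u=\tfrac9{16}\sum_{w\in W_u}t_w,\qquad y_u=\tfrac9{16}\sum_{w\in W_u}t_wh_1(w)h_2(w).$$
From (5), the entries inside a triple are
$$\Psi_{a_ub_u}=\omega y_u,\qquad\Psi_{o_ua_u}=\omega(z_u+y_u),\qquad\Psi_{o_ub_u}=\omega(z_u+y_u-1).\tag{6}$$
For distinct $i,j$ in the group of $q$,
$$\Psi_{ij}=\omega\Big(\sum_{u\in q}z_u-r_q\Big).\tag{7}$$

For $\bar z\in\{0,1\}^N$, let $G_{\bar z}$ be $G_0$ together with the edge $o_ua_u$ for each $u$ with $\bar z_u=1$ and the edge $o_ub_u$ for each $u$ with $\bar z_u=0$. It has $e(G_0)+N$ edges and maximum degree 75. A clique contains at most one vertex of $J$ and two of $T$, so $G_{\bar z}$ has no $K_4$.

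**Lemma 4 (Completeness).** *For every Boolean solution $\bar z$, some model in $\mathcal M_\kappa$ has observed covariance $C$, graph $G_{\bar z}$, and noise variances in $\{0,1/6\}$.*

*Proof.* Let $D=E_J$ equal $\bar z_u/6$ on $W_u$ and zero elsewhere. Take $\Theta=\Psi$, so that $\Theta^{-1}+D=C$.

On $W_u$ we have $t_w=2\bar z_u/9$. Hence $z_u=\bar z_u$ and $y_u=0$. By (6) and (7), the graph agrees with $G_{\bar z}$ inside each triple and each group.

Two vertices of $T$ that share neither a triple nor a group are attached to any common cluster by orthogonal vectors. Since $t_w$ is constant on each cluster, their entry in (5) is zero. So the graph is $G_{\bar z}$.

Each column has at most 75 nonzero off-diagonal entries, with absolute values in $[\omega,8\gamma/3]$. Their sum is at most $200\gamma<1/25$, and $\omega>\kappa$. All diagonal entries lie in $[3/2,2]$. ∎

**Lemma 5 (Soundness).** *There is an absolute constant $\tau_0>0$ such that the following holds. Let $(\Theta',D')\in\mathcal M_\kappa$ have graph $G'$ and observed covariance within $\tau_0$ of $C$ entrywise.*

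*(i) $G_0\subseteq G'$.*

*(ii) If $e(G')\le e(G_0)+N+m$ for an integer $m\ge0$, then some $\bar z\in\{0,1\}^N$ violates at most $3m$ equations. If $m=0$, then also $G'=G_{\bar z}$.*

*(iii) If $G'$ has maximum degree at most 75, then $e(G')\le e(G_0)+N$.*

*Proof.* Write $\tau=\tau_0$ and $\Sigma'=(\Theta')^{-1}$. Each upper bound that we impose on $\tau$ will depend only on the constants $\gamma$ and $\kappa$.

Define the diagonal matrix $E$ by $E_k=C_{kk}-\Sigma'_{kk}$. Then $\Sigma'=C-E+R$ with $\|R\|_{\max}\le\tau$. Applying (3) to $\Theta^0$ and $\Theta'$ gives $C_{kk}\in[\frac23,\frac{25}{36}]$ and $\Sigma'_{kk}\in[\frac12,\frac{25}{24}]$. Therefore
$$-\tfrac38\le E_k\le\tfrac7{36}.$$
It also gives
$$\beta_k:=1+E_k\Theta'_{kk}=1-\Sigma'_{kk}\Theta'_{kk}+C_{kk}\Theta'_{kk}\ge\tfrac58 .$$

Split $E=E_J+E_T$ according to the two parts, and define $\Psi$, $z_u$ and $y_u$ from $E_J$ as above. Here $\frac{17}{24}\le\alpha_w\le\frac{25}{16}$ and $|t_w|\le1$, so (5) gives $\|\Psi\|_1\le3$. Also $\|\Theta'\|_1\le3$. Since $\Theta'-\Psi=\Psi(E_T-R)\Theta'$,
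$$\|\Theta'-\Psi-\Psi E_T\Theta'\|_{\max}\le9\tau.\tag{8}$$
For $j\in T$ and any $i$, this reads
$$\Big|\Theta'_{ij}-\beta_j\Psi_{ij}-\sum_{k\in T\setminus\{j\}}\Psi_{ik}E_k\Theta'_{kj}\Big|\le9\tau,\tag{9}$$
where $\sum_{k\ne j}|E_k\Theta'_{kj}|\le1/50$.

*Proof of (i).* Let $wj$ be an edge of $G_0$ with $w\in J$. Then $|\Psi_{wj}|\ge\gamma/2$, and $|\Psi_{wk}|\le2|\Psi_{wj}|$ for all $k\in T$. By (9),
$$|\Theta'_{wj}|\ge\big(\tfrac58-\tfrac1{25}\big)\tfrac\gamma2-9\tau,$$
which is positive for small $\tau$.

*Proof of (ii).* Call a pair of distinct vertices of $T$ *heavy* if $|\Psi_{ij}|>18\tau$. We claim that the ends of a heavy pair lie in the same component of the induced graph $G'[T]$.

Let $U$ be a component and let $i\in T\setminus U$. Choose $j\in U$ to maximize $|\Psi_{ij}|$. In (9) we have $\Theta'_{ij}=0$, and only vertices $k\in U$ contribute to the sum. Hence
$$\tfrac58|\Psi_{ij}|\le\tfrac1{50}|\Psi_{ij}|+9\tau .$$
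So $|\Psi_{ij}|\le18\tau$, which proves the claim.

Assume $234\tau<\omega$. By (6), the entries at $o_ua_u$ and $o_ub_u$ differ by $\omega$, so at least one of these pairs is heavy. Call a triple *bad* if it contains at least two heavy pairs. Call a group *bad* if it contains at least one. Let $m'$ be the total number of bad triples and groups.

Select one heavy pair from each good triple, two from each bad triple, and one from each bad group. These pairs form a forest $F$ on $T$ with $N+m'$ edges. By the claim, each component of $F$ lies inside a component of $G'[T]$. So $G'[T]$ has at least $N+m'$ edges. Together with (i), this gives $m'\le m$.

For a good triple, set $\bar z_u=1$ if its heavy pair is $o_ua_u$, and $\bar z_u=0$ if it is $o_ub_u$. Its other two pairs are not heavy, so (6) gives $|z_u-\bar z_u|\le36\tau/\omega$. For a bad triple, choose $\bar z_u$ arbitrarily.

If the group of $q$ and the triples of all its unknowns are good, then (7) gives
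$$\Big|\sum_{u\in q}\bar z_u-r_q\Big|\le\frac{(18+6\cdot36)\tau}{\omega}<1 .$$
The left side is an integer, so the equation holds. Each unknown lies in at most three equations, so at most $3m$ equations fail.

If $m=0$, then $G'$ consists of $G_0$ and exactly $N$ edges inside $T$. The graph $G'[T]$ has at least $|T|-N$ components, which is the number of components of $F$. The two graphs therefore have the same components. Since $F$ is a matching, $G'[T]=F$ and $G'=G_{\bar z}$.

*Proof of (iii).* Fix $k\in T$ and a cluster vertex $w$ adjacent to $k$ in $G_0$. By (i) and the degree bound, $w$ has at most 25 neighbors in $G'$ beyond those in $G_0$. Since $k$ has at least 27 leaves, one of them, $\ell$, is not adjacent to $w$ in $G'$.

We have $\Psi_{\ell w}=0$, and $k$ is the only vertex of $T$ with a nonzero entry in row $\ell$ of $\Psi$. Entry $(\ell,w)$ of (8) therefore gives
$$|\Psi_{\ell k}E_k\Theta'_{kw}|\le9\tau .$$
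As $|\Psi_{\ell k}|\ge\gamma/2$ and $|\Theta'_{kw}|\ge\kappa$, we get $|E_k|\le18\tau/(\gamma\kappa)$.

This holds for all $k\in T$, so (8) gives $\|\Theta'-\Psi\|_{\max}<\kappa$ for small $\tau$. Every edge of $G'$ is then a nonzero entry of $\Psi$. By (5), an edge outside $G_0$ must join two vertices of $T$ attached to a common cluster.

Group vertices already have degree 75, so such an edge lies inside a triple. Each triple vertex has room for one more edge, so each triple contains at most one. Hence $e(G')\le e(G_0)+N$. ∎

**Conclusion of the proof.** Suppose that the formula has a unique satisfying assignment, and let $\bar z$ be the corresponding solution. Lemma 4 gives a model with observed covariance $C$ and graph $G_{\bar z}$.

Consider any model in $\mathcal M_\kappa$ with observed covariance within $\tau_0$ of $C$. If it has at most $e(G_{\bar z})$ edges, or maximum degree at most 75, then its graph is $G_{\bar z}$ by Lemma 5. So the model of Lemma 4 is $\tau_0$-identifiable.

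The assignment can be read from $G_{\bar z}$, and $p$ is linear in the size of the formula. The theorem follows from (F1) and (F2). ∎

### A.4 Proof of Corollary 1

(a) Take a uniquely satisfiable formula and one of its variables. In Lemma 3, lengthen the cycle of that variable until it contains more than a $1-\zeta$ fraction of all unknowns. An algorithm that is right on a $1/2+\zeta$ fraction of the triples is then right on a strict majority of the triples of this cycle.

Each of those triples determines the variable, so a majority vote recovers it. Amplify the success probability by repetition, do this for every variable, and apply (F1).

(b) Apply the construction to the formulas of (F3), and put $s=e(G_0)+N$. All cycles have bounded length, and $s$ is linear in the number of clauses. A satisfiable formula gives the first case by Lemma 4.

Suppose that some model with at most $(1+c)s$ edges has observed covariance within $\tau_0$ of $C$. By Lemma 5(ii), some Boolean vector violates at most $3cs$ equations. Read each variable from a fixed unknown on its cycle.

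A clause is then satisfied whenever its own equation and all equations on the cycles of its bits hold. Each violated equation affects a bounded number of clauses. So the assignment falsifies an $O(c)$ fraction of the clauses, and (F3) gives the claim for small $c$. ∎

### A.5 Proof of Theorem 4

Choose a constant mesh $\mu\le\min(\kappa/100,\tau/10)$ such that $1/\mu$ and $\kappa/\mu$ are integers. By (1), $O(\log p)$ samples give $\|\widehat C-C\|_{\max}\le\mu$ with probability at least $1-1/p$.

For every diagonal $\widetilde D$ with entries in $\mu\mathbb Z\cap[0,1]$, do the following.

1. Apply Lemma 1 to $\widehat C-\widetilde D$ with $L=3$ and tolerance $2\mu$. Symmetrize the estimate, and keep the off-diagonal entries exceeding $\kappa/2$ in absolute value. Discard $\widetilde D$ if a program is infeasible or the resulting graph has degree above $\Delta$.
2. Enumerate all $\widetilde\Theta$ with entries in $\mu\mathbb Z$ that have this graph and satisfy $(\widetilde\Theta,\widetilde D)\in\mathcal M_\kappa$. Accept the graph if one of them satisfies $\|\widetilde\Theta^{-1}+\widetilde D-\widehat C\|_{\max}\le\tau/2$.

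Output an accepted graph with the fewest edges. Each enumeration has $O(p)$ coordinates with boundedly many values, so the time is $2^{O(p)}$.

Some $\widetilde D$ is within $\mu$ of $D$. For this choice, the error in step 1 is at most $36\mu<\kappa/2$, so step 1 finds $G$. Rounding the entries of $\Theta$ toward zero to multiples of $\mu$ gives a candidate $\widetilde\Theta$ in step 2. By (3),
$$\|\widetilde\Theta^{-1}-\Theta^{-1}\|_{\max}\le\big(\tfrac{25}{24}\big)^2\mu\le2\mu .$$
Its observed covariance is within $4\mu\le\tau/2$ of $\widehat C$, so $G$ is accepted.

Any other accepted graph belongs to a model in $\mathcal M_\kappa$ whose observed covariance is within $\tau$ of $C$. By Definition 1 it has more edges than $G$. Hence the output is $G$. ∎
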